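\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Sad}{\mathcal{S}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{\Large\bfseries Gradient descent escapes strict saddle points \\ up to a sharp bound on the oscillation of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

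\begin{document}

\maketitle

\begin{abstract}
The center-stable manifold approach to saddle avoidance requires the Hessian of the loss function to be continuous at the saddle point, or nearly so.
In this paper, we determine how much discontinuity can be tolerated.
Suppose the Hessian at a saddle point has $m$ negative eigenvalues, the smallest of which is $-1$, and the Hessian elsewhere deviates from it by at most $\tau$.
If $\tau \leq 1/(2m)$, then gradient descent almost surely avoids the saddle point.
For every $\tau > 1/(2m)$, we construct a twice differentiable loss function whose saddle point attracts an open set of initializations for all small stepsizes.
For an open interval of stepsizes, the loss can be taken piecewise rational.
More generally, we compute the exact threshold for every Hessian and every stepsize.
It is governed by the growth of volumes and can lie far beyond the point at which the center-stable manifold theorem fails.
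\end{abstract}

\section{Introduction}

Gradient descent can come to rest at any critical point of a nonconvex loss function.
A basic guarantee is that, under a random initialization, it almost surely does not converge to a {\itshape strict} saddle point, that is a critical point at which the Hessian has a negative eigenvalue.
This was first proved for twice continuously differentiable losses with a Lipschitz continuous gradient; \cite{LSJR,PP,LPPSJR}.

Losses in machine learning are often less regular than that.
With ReLU networks in mind, Cheridito, Jentzen, and Rossmannek \cite{CJR} extended a result of \cite{PPW} to a center-stable manifold theorem with weak hypotheses.
Their Assumption 2.1 asks that the gradient descent map $f$ be differentiable at the saddle point $z$ with a diagonalizable Jacobian and that, {\itshape for every} $\epsilon>0$, the remainder $x \mapsto f(x)-z-f'(z)(x-z)$ be $\epsilon$-Lipschitz continuous near $z$.
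For a symmetric Jacobian on $\R^d$, their proof only uses the value $\epsilon = (\sqrt{\mu}-1)/(24\sqrt{d})$, where $\mu$ is the smallest absolute value of an eigenvalue outside $[-1,1]$.
Thus, there is room to weaken the assumption.
We determine how much room there is.

Two kinds of results bear on this question.
On the positive side, it suffices that $\epsilon$ be small compared to a gap in the spectrum.
The center-stable set theorem of Mu\c{s}at and Boumal \cite[Theorem 2.6]{MB} allows any $\epsilon$ below a quarter of the gap, measured in an adapted norm.
For inertial manifolds, half of the gap is the sharp condition; \cite{Mik,Rom}.
However, the loss of an invariant manifold does not mean that a saddle point attracts a set of positive measure.
On the negative side, attracting saddle points are known for losses without a Hessian at the saddle point; \cite{DD,Sparse}.
They are also known for smooth losses at an exceptional stepsize, at which $f$ collapses an open set; \cite{SM}.
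These examples do not concern losses whose Hessian exists everywhere and is almost constant.

To see what can go wrong for such losses, consider the linear equation $y' = -(H+E(t))y$ in the plane, where $H = \diag(-1,0)$ and where we may choose any symmetric $E(t)$ of norm at most $\tau \in (1/2,1)$.
Every matrix $H+E(t)$ has a negative eigenvalue.
For $E = \tau I$, the first axis is expanded, but the second one is contracted at a higher rate.
For $E = \diag(1/2,-1/2)$, the matrix $H+E$ is a multiple of the identity, and small further changes suffice to exchange the two axes at a bounded cost.
If long phases of the first kind alternate with such exchanges, then all solutions decay.
An additional coordinate, which tends to zero slowly, can take over the role of the time $t$.
With $2m$ axes in place of two, this leads to the second part of the following theorem.

\begin{theorem}
\label{thm_index}
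Let $m \in \N$, $\tau \in (0,\infty)$,
for every $d \in \N$ let $\mathcal{F}_d$ be the set of all twice differentiable functions $\Loss \colon \R^d \to \R$ such that $\nabla\Loss(0)=0$, such that $\nabla^2\Loss(0)$ has exactly $m$ negative eigenvalues, the smallest of which is $-1$, and such that
\begin{equation*}
	\sup\nolimits_{x \in \R^d} \norm{\nabla^2\Loss(x)-\nabla^2\Loss(0)} \leq \tau,
\end{equation*}
and for every $\Loss \in \mathcal{F}_d$, $\gamma \in (0,\infty)$ let $W(\Loss,\gamma)$ be the set of all $x_0 \in \R^d$ for which the sequence $x_{k+1} = x_k-\gamma\nabla\Loss(x_k)$ converges to $0$.
Then, the following hold:
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item If $\tau \leq \frac{1}{2m}$, then $W(\Loss,\gamma)$ has Lebesgue measure zero for all $d \in \N$, $\Loss \in \mathcal{F}_d$, and $\gamma < (\norm{\nabla^2\Loss(0)}+\tau)^{-1}$.
\item If $\tau > \frac{1}{2m}$, then there exist $\Loss \in \mathcal{F}_{2m+1}$, $\gamma_0 \in (0,\infty)$, and a nonempty open set that is contained in $W(\Loss,\gamma)$ for all $\gamma \in (0,\gamma_0]$.
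\end{enumerate}
\end{theorem}

The loss in (ii) is smooth away from the origin, has no other critical point, and has an invertible Hessian of norm 1 at the origin.
Its gradient descent maps satisfy all hypotheses of \cite[Assumption 2.1 and Lemma 2.4]{CJR}, except that $\epsilon$ cannot be taken arbitrarily small.
For example, there is a loss on $\R^{103}$ whose Hessian varies by at most one percent, whose second derivative in one fixed direction is at most $-0.99$ everywhere, and whose saddle point attracts an open set.
Since this happens for all small stepsizes, discarding a null set of stepsizes as in \cite{CJR} does not help.
In Theorem \ref{thm_rational}, we obtain the same constant with a piecewise rational loss, which is the type of function encountered in \cite{CJR} for ReLU networks.

Theorem \ref{thm_index} concerns the worst Hessian with $m$ negative eigenvalues.
Our second result treats every Hessian and every stepsize individually.
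In it, $A$ stands for the Jacobian $I-\gamma\nabla^2\Loss(0)$, which is allowed to be degenerate.
The number $\rho$ is the slowest exponential rate at which an orbit can approach the origin, and $\kappa$ turns out to be the best rate at which perturbations of size $\epsilon$ can contract all directions at once.

\begin{theorem}
\label{thm_exact}
Let $d \in \N$, $\epsilon \in (0,\infty)$,
let $A \in \R^{d \times d}$ be symmetric,
let $s_1 \geq \dots \geq s_d$ be the absolute values of the eigenvalues of $A$,
let $\ell = \min(\{d\} \cup \{ j<d \colon s_j-s_{j+1} \geq 2\epsilon \})$,
let
\begin{equation}
\label{def_kappa}
	\kappa = \prod_{i=1}^{\ell} \max\{s_i-\epsilon,0\}^{1/\ell}, \qquad \rho = \max(\{0\} \cup \{s_i \colon s_i \leq 1\}),
\end{equation}
and let $\mathcal{M}$ be the set of all $f \colon \R^d \to \R^d$ such that $f(0)=0$, $f$ is differentiable at $0$ with $f'(0)=A$, and $x \mapsto f(x)-Ax$ is $\epsilon$-Lipschitz continuous.
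Then, the following hold:
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item If $\kappa > \rho$, then $\{x \in \R^d \colon \lim_{k \to \infty} f^k(x) = 0\}$ has Lebesgue measure zero for all $f \in \mathcal{M}$.
\item If $\kappa < \rho$, then this set has nonempty interior for some $f \in \mathcal{M}$ that is a gradient and is smooth away from the origin.
\end{enumerate}
\end{theorem}

The number $\kappa$ decreases strictly in $\epsilon$ as long as it is positive.
So, for given $A$ with $\rho>0$, at most one value of $\epsilon$ is left undecided.
The classical avoidance theorem corresponds to the limit $\epsilon \to 0$, in which $\kappa \to s_1$.
Part (i) does not need any spectral gap.
For small stepsizes, it permits an oscillation of the Hessian of up to $1/d$ times the most negative curvature, and part (ii) shows that this constant is optimal in every even dimension.

Several ideas in the proofs come from earlier work.
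Exchanging neighboring eigendirections in the absence of a spectral gap, driven by additional coordinates, is the mechanism behind the counterexamples of Eden, Kalantarov, and Zelik \cite{EKZ} for parabolic equations.
That rotations reduce stability to a condition on volumes is familiar from control theory and from $C^1$-generic dynamics; \cite{CDI,BDP}.
Closest to \eqref{def_kappa} is a theorem of Bochi and Morris \cite[Theorem 3]{BM}, which expresses the least growth rate of products of matrices near a given compact set through an exterior power, whose order is the first index of domination.
Inserting prescribed derivatives along an orbit goes back to Franks \cite{Fra}, and measuring expansion with an indefinite quadratic form is a standard device; \cite{Rom,Woj}.
What we add are the sharp volume estimate for Lipschitz maps, the explicit thresholds, and their attainment by gradient descent on a twice differentiable loss, where all perturbations have to be symmetric.

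\subsection{Structure}

Section \ref{sec_volume} states a volume estimate and derives Theorem \ref{thm_exact}.(i) from it.
Consequences for gradient descent, including Theorem \ref{thm_index}.(i), are collected in Section \ref{sec_applications}.
We prove Theorem \ref{thm_exact}.(ii) in Section \ref{sec_fixed} and Theorem \ref{thm_index}.(ii), along with its piecewise rational variant, in Section \ref{sec_many}.
The volume estimate is established in Section \ref{sec_proof}.

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the associated operator norm.
We write $\B_r(x)$ for closed balls, $\vol$ for the Lebesgue measure, $I$ for identity matrices, and $f^k$ for the $k$-th iterate of a map $f$.
Eigenvalues are counted with multiplicity, smooth means infinitely differentiable, and $B \succeq C$ means that $B-C$ is positive semidefinite.
The numbers from Theorem \ref{thm_exact} are denoted $\ell(A,\epsilon)$, $\kappa(A,\epsilon)$, and $\rho(A)$ when their arguments need to be specified.

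\section{A volume estimate for stable sets}
\label{sec_volume}

We bound the measure of the set of orbits that stay near a fixed point directly, without constructing an invariant manifold.
For this, a single Lipschitz constant is enough, and the map need not be differentiable at the fixed point.

\begin{assumption}
\label{asmp}
Let $f \colon \R^d \to \R^d$ and $z \in \R^d$ satisfy $f(z)=z$, let $A \in \R^{d \times d}$ be symmetric, and let $\epsilon,r \in (0,\infty)$.
Assume that $x \mapsto f(x)-Ax$ is $\epsilon$-Lipschitz continuous on $\B_r(z)$.
\end{assumption}

\begin{theorem}[Volume estimate]
\label{thm_volume}
Let Assumption \ref{asmp} hold and write $\ell = \ell(A,\epsilon)$, $\kappa = \kappa(A,\epsilon)$.
Then, for all $k \in \N$ and $\delta \in (0,r]$,
\begin{equation*}
	\kappa^{\ell k} \vol\big( \{ x \in \R^d \colon x,f(x),\dots,f^{k-1}(x) \in \B_r(z) \text{ and } f^k(x) \in \B_{\delta}(z) \} \big) \leq 2^d r^{d-\ell} \delta^{\ell}.
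\end{equation*}
\end{theorem}

The proof is postponed to Section \ref{sec_proof}.
Differentiability at $z$ improves on the obvious consequence of this estimate because it forces convergent orbits to converge at a definite rate.
This is a classical observation going back to Perron, and we include the short argument.

\begin{corollary}
\label{cor_local}
Let Assumption \ref{asmp} hold and let $W = \{x \in \R^d \colon f^k(x) \in \B_r(z) \text{ for all } k \in \N_0\}$.
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item If $\kappa(A,\epsilon)>1$, then $W$ has measure zero.
\item If $f$ is differentiable at $z$ with $f'(z)=A$ and if $\kappa(A,\epsilon)>\rho(A)$, then $\{x \in W \colon \lim_{k \to \infty} f^k(x)=z\}$ has measure zero.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\delta=r$ in Theorem \ref{thm_volume} and let $k \to \infty$.
For (ii), we may assume $z=0$.
Since $s_1 \geq \kappa>\rho$, we have $s_1>1$.
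Let $\mu = \min\{s_i \colon s_i>1\}$ and take $\eta>0$ so small that $\nu = \rho+2\eta$ satisfies $\nu<\kappa$ and $\max\{1,\nu\} < \mu-2\eta$.
Let $x_k = f^k(x_0)$ converge to $0$.
Denote by $\alpha_k$ the norm of the projection of $x_k$ onto the eigenspaces with eigenvalues outside $[-1,1]$ and by $\beta_k$ the norm of the complementary projection.
For all large $k$, we have $\norm{x_{k+1}-Ax_k} \leq 2\eta\max\{\alpha_k,\beta_k\}$.
If $\alpha_k>\beta_k$ for one such $k$, then
\begin{equation*}
	\alpha_{k+1} \geq (\mu-2\eta)\alpha_k > \nu\alpha_k \geq \beta_{k+1},
\end{equation*}
and induction gives $\alpha_k \to \infty$, which is impossible.
Hence, $\alpha_k \leq \beta_k$ and $\beta_{k+1} \leq \nu\beta_k$ for all large $k$.
It follows that there is a $C \in \N$ with $\norm{x_k} \leq C\nu^k$ for all $k$.
For fixed $C$, the set of all $x_0 \in W$ with this property has measure at most $2^d r^{d-\ell} C^{\ell} (\nu/\kappa)^{\ell k}$ for every $k$ by Theorem \ref{thm_volume}, so it is a null set.
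\end{proof}

In the setting of Theorem \ref{thm_exact}, Assumption \ref{asmp} holds for all $r \in \N$.
As convergent orbits are bounded, Theorem \ref{thm_exact}.(i) follows.
To treat many fixed points at once, we adapt the covering argument of \cite{PP,LPPSJR}.

\begin{proposition}
\label{prop_global}
Let $f \colon \R^d \to \R^d$ be a map under which preimages of null sets are null sets and let $\Sad \subseteq \R^d$.
Assume that every $z \in \Sad$ satisfies Assumption \ref{asmp}, with $A$, $\epsilon$, $r$ depending on $z$, as well as the hypothesis of (i) or (ii) in Corollary \ref{cor_local}.
Then, $\{x \in \R^d \colon \lim_{k \to \infty} f^k(x) \in \Sad\}$ has measure zero.
\end{proposition}

\begin{proof}
Let $\Sad_1$ be the set of all $z \in \Sad$ with $\kappa>1$.
It is covered by the interiors of countably many of the balls $\B_r(z)$, $z \in \Sad_1$.
An orbit with a limit in $\Sad_1$ eventually remains in one of them, so it enters one of countably many null sets from Corollary \ref{cor_local}.(i).
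For $z \in \Sad \backslash \Sad_1$, we have $\rho(f'(z))<\kappa \leq 1$.
Then, $I-f'(z)$ is invertible and $z$ is isolated among the fixed points of $f$.
So, $\Sad \backslash \Sad_1$ is countable, and an orbit with a limit in this set enters one of countably many null sets from Corollary \ref{cor_local}.(ii).
It remains to take preimages under the iterates of $f$.
\end{proof}

By \cite[Lemma 2.4]{CJR}, the hypothesis on preimages holds if $f$ is continuously differentiable with an invertible Jacobian on an open set of full measure.
Thus, Proposition \ref{prop_global} contains \cite[Theorem 1.1]{CJR}.

\section{Applications}
\label{sec_applications}

\subsection{Bounds in terms of the index and the dimension}

We translate the condition $\kappa>1$ into conditions on a loss function.
The matrix $H_z$ below need not be a Hessian of $\Loss$.
For instance, if $\Loss$ is the sum of a smooth loss and a Huber penalty, one can take the Hessian of the smooth part.

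\begin{corollary}
\label{cor_GD}
Let $\Loss \in C^1(\R^d,\R)$ have a $\Lambda$-Lipschitz continuous gradient, let $\gamma \in (0,\infty)$, let $f(x) = x-\gamma\nabla\Loss(x)$, and let $\Sad$ be a set of critical points of $\Loss$.
For every $z \in \Sad$, let $H_z$ be a symmetric matrix with $\norm{H_z} \leq \Lambda$ and with $m_z \geq 1$ negative eigenvalues, the smallest of which is $-\lambda_z$, and assume $x \mapsto \nabla\Loss(x)-H_zx$ is $\tau_z$-Lipschitz continuous near $z$.
Then, $\{x \in \R^d \colon \lim_{k \to \infty} f^k(x) \in \Sad\}$ has measure zero in each of the following cases:
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item $\gamma<1/\Lambda$ and $\tau_z \leq \lambda_z/(2m_z)$ for all $z \in \Sad$.
\item There exists $\theta \in (0,1)$ such that $\gamma \leq (1-\theta)/(2\Lambda)$ and $\tau_z \leq \theta\lambda_z/d$ for all $z \in \Sad$.
\end{enumerate}
\end{corollary}

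\begin{proof}
The map $f$ has a Lipschitz continuous inverse, so preimages of null sets are null sets.
Fix $z \in \Sad$.
We may assume equality in the bound on $\tau_z$.
By Proposition \ref{prop_global}, it suffices to show $\kappa(A,\epsilon)>1$ for $A = I-\gamma H_z$ and $\epsilon = \gamma\tau_z$.
The matrix $A$ is positive definite with $s_1 = 1+h$, where $h = \gamma\lambda_z$.
The definition of $\ell$ gives
\begin{equation}
\label{chain}
	s_i-\epsilon \geq 1+h-(2i-1)\epsilon \qquad \text{for all } i \leq \ell.
\end{equation}
In case (i), we have $h = 2m_z\epsilon$.
Either $m_z=d$ or $s_1-s_{m_z+1} \geq 2m_z\epsilon$, so $\ell \leq m_z$.
Thus, \eqref{chain} yields $\kappa \geq 1+\epsilon$.
In case (ii), we have $\epsilon = \theta h/d$, and the numbers $\xi_i = h-(2i-1)\epsilon$ satisfy $|\xi_i| \leq h \leq (1-\theta)/2$.
Using $\log(1+\xi_i) \geq \xi_i-\xi_i^2$, we find $\log\kappa \geq h-\ell\epsilon-h^2 \geq h(1-\theta-h)>0$.
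\end{proof}

Theorem \ref{thm_index}.(i) is case (i) with $\Sad=\{0\}$.

\subsection{Optimality of the dimension bound}

If $d$ is even, then no $\theta>1$ can be admitted in Corollary \ref{cor_GD}.(ii), however small the stepsize is.
Indeed, let $\tau \in (1/d,2/d)$, $\gamma \in (0,1)$, and let $H$ be diagonal with entries $-1+2(i-1)/d$, $i=1,\dots,d$.
These entries include $0$ and have mean $-1/d$.
For $A = I-\gamma H$ and $\epsilon = \gamma\tau$, we get $\rho=1$, $\ell=d$, and $\kappa \leq 1-\gamma(\tau-1/d)<1$ by the inequality of arithmetic and geometric means.
Let $f = \nabla F$ be the map from Theorem \ref{thm_exact}.(ii).
It is the gradient descent map of $\Loss(x) = \gamma^{-1}(\frac{1}{2}\norm{x}^2-F(x))$, and this loss satisfies $\nabla^2\Loss(0)=H$ and $\norm{\nabla^2\Loss-H} \leq \tau$ everywhere.

\subsection{Center-stable manifolds}

The conclusion of \cite[Theorem 2.2]{CJR} is that the orbits staying near a fixed point lie in a graph over the center-stable space.
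This can fail long before avoidance does.
Suppose $\rho = \rho(A)>0$, let $\mu$ be the smallest $s_i$ above 1, and let $2\epsilon>\mu-\rho$.
The restriction $A_0$ of $A$ to a plane spanned by eigenvectors belonging to $\mu$ and $\rho$ satisfies $\kappa(A_0,\epsilon)^2 \leq (\rho+\epsilon)\max\{\rho-\epsilon,0\}<\rho^2$.
Apply Proposition \ref{prop_fixed} below in this plane and keep the map linear in the remaining coordinates.
Then, for every $r$, the set of points whose orbits stay in $\B_r(0)$ contains a segment in an unstable direction, so it lies in no such graph.
For $A = \diag(2,1.01,1)$, this occurs for all $\epsilon>0.005$, whereas the stable set has measure zero for all $\epsilon \leq 0.495$.

\section{Attracting saddle points for a fixed stepsize}
\label{sec_fixed}

All our examples rest on a product of symmetric matrices near $A$ that grows at a rate close to $\kappa$.
We construct this product first and then realize its factors as Jacobians along an orbit.

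\subsection{Products of symmetric matrices}

\begin{lemma}
\label{lem_product}
Let $A \in \R^{d \times d}$ be symmetric, $\epsilon \in (0,\infty)$, and $\nu>\kappa(A,\epsilon)$.
Then, there exist $N \in \N$ and symmetric matrices $M_0,\dots,M_{N-1}$ such that $\norm{M_k-A}<\epsilon$ for all $k$ and $\norm{M_{N-1} \cdots M_0}<\nu^N$.
\end{lemma}

\begin{proof}
We may assume $A = \diag(\sigma_1s_1,\dots,\sigma_ds_d)$ with $\sigma_i \in \{-1,1\}$.
Call a matrix $M$ admissible if it is symmetric and $\norm{M-A}<\epsilon$.
Divide $\{1,\dots,d\}$ into blocks by cutting between $i$ and $i+1$ whenever $s_i-s_{i+1} \geq 2\epsilon$.
The first block is $\{1,\dots,\ell\}$.

Let $i$ and $i+1$ lie in the same block.
Pick $s>0$ with $s_i-\epsilon<s<s_{i+1}+\epsilon$ and set $\Sigma = \diag(\sigma_i,\sigma_{i+1})$.
If $S \in \R^{2 \times 2}$ is symmetric and sufficiently close to $\Sigma$, then replacing the submatrix of $A$ with indices $i,i+1$ by $sS$ gives an admissible matrix.
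We claim that some product of such matrices $S$ has zero diagonal.
If $\sigma_i \ne \sigma_{i+1}$, then $\Sigma$ is a reflection.
Turning its axis by $\pi/(4n)$ for large $n \in \N$ gives a reflection $S$ such that $(S\Sigma)^n$ is a rotation by a right angle.
If $\sigma_i = \sigma_{i+1}$, we use the identity
\begin{equation*}
	\begin{pmatrix} 5 & 2 \\ 2 & 1 \end{pmatrix}
	\begin{pmatrix} 4 & -6 \\ -6 & 11 \end{pmatrix}
	\begin{pmatrix} 1 & 1 \\ 1 & 2 \end{pmatrix}
	=
	\begin{pmatrix} 0 & -8 \\ 1 & 0 \end{pmatrix}.
\end{equation*}
Each factor $P$ on the left is positive definite.
Up to sign, it is the $n$-th power of $\sigma_iP^{1/n}$, which tends to $\Sigma$ as $n \to \infty$.
This proves the claim.

Thus, a product of admissible matrices exchanges the $i$-th and $(i+1)$-th coordinate axes and maps every other axis into itself.
Composing such exchanges, we obtain a product $B$ of $b \in \N_0$ admissible matrices that maps the $i$-th axis into the $\pi(i)$-th axis, where $\pi$ is a permutation whose cycles are the blocks.
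For $\epsilon' \in (0,\epsilon)$, the diagonal matrix $D$ with entries $\sigma_i\max\{s_i-\epsilon',0\}$ is admissible.
Take $\epsilon'$ so close to $\epsilon$ that the geometric mean $\kappa'$ of $|D_{ii}|$ over the first block is less than $\nu$.
The geometric means over the other blocks are at most $\kappa'$ because the $s_i$ are nonincreasing.
In $d!$ applications of $\pi$, every index returns to itself and visits all members of its block equally often.
Hence, $(BD^n)^{d!}$ is diagonal with norm at most $(\norm{B}(\kappa')^n)^{d!}$.
This product has $(b+n)d!$ factors, and $\norm{B}(\kappa')^n<\nu^{b+n}$ for large $n$.
\end{proof}

\subsection{Prescribing the Hessian along an orbit}

To keep the constants sharp, we have to localize a quadratic form with almost no increase of its Hessian.
A logarithmic cutoff does this.

\begin{lemma}
\label{lem_cutoff}
For all $\delta \in (0,\infty)$, there exist $\varrho \in (0,1)$ and a smooth $\chi \colon \R^d \to [0,1]$, which equals $1$ on $\B_{\varrho}(0)$ and vanishes outside $\B_1(0)$, such that, for every symmetric $E \in \R^{d \times d}$, the function $\Phi_E(x) = \frac{1}{2}\chi(x)x^TEx$ satisfies
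\begin{equation*}
	\norm{\nabla^2\Phi_E(x)-\chi(x)E} \leq \delta\norm{E} \qquad \text{for all } x \in \R^d.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi \colon \R \to [0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$, and equal to $0$ on $[0,\infty)$.
For $a \in (0,1)$, set $\chi(x) = \psi(a\log\norm{x})$, $\chi(0)=1$, and $\varrho = e^{-1/a}$.
Then, $\norm{x}\norm{\nabla\chi(x)}+\norm{x}^2\norm{\nabla^2\chi(x)} \leq Ca$ for a constant $C$ independent of $a$.
Since
\begin{equation*}
	\nabla^2\Phi_E-\chi E = \nabla\chi\,(Ex)^T + Ex\,(\nabla\chi)^T + \tfrac{1}{2}(x^TEx)\nabla^2\chi,
\end{equation*}
any sufficiently small $a$ works.
\end{proof}

Note that the Hessian of $x \mapsto r^2\Phi_E((x-p)/r)$ takes the same values as that of $\Phi_E$ for all $p \in \R^d$ and $r>0$.
The next result implies Theorem \ref{thm_exact}.(ii).

\begin{proposition}
\label{prop_fixed}
Let $A \in \R^{d \times d}$ be symmetric and let $\epsilon \in (0,\infty)$ satisfy $\kappa(A,\epsilon)<\rho(A)$.
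Then, there exists $R \in C^1(\R^d,\R)$, which is smooth away from $0$, such that $\nabla R$ is $\epsilon$-Lipschitz continuous, $\nabla R(x) = o(\norm{x})$ as $x \to 0$, and, for every $r>0$, there is a nonempty open set of points whose orbits under $f(x) = Ax+\nabla R(x)$ stay in $\B_r(0)$ and converge to $0$.
\end{proposition}

\begin{proof}
Fix $\nu \in (\kappa,\rho)$, extend the matrices $M_k$ from Lemma \ref{lem_product} periodically, and set $E_k = M_k-A$.
Choose $\delta,\eta \in (0,1)$ so small that $(1+\delta)\max_k\norm{E_k}+2\eta \leq \epsilon$ and that the bound $\nu^N$ on the product survives any change of its factors by at most $2\eta$.
Then, there is a $C \geq 1$ such that
\begin{equation}
\label{robust}
	\norm{M'_{k-1} \cdots M'_j} \leq C\nu^{k-j}
\end{equation}
whenever $j$ is a multiple of $N$, $k>j$, and $\norm{M'_i-M_i} \leq 2\eta$ for all $i$.

We begin with a slowly converging orbit.
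Let $e$ be a unit eigenvector of $A$ whose eigenvalue $a$ satisfies $|a|=\rho$.
Let $g(t) = t^3/(1+t^2)$, so that $0 \leq g' \leq 2$, and let $R_0$ be a smooth function with $\nabla R_0(x) = -\eta a\,g(e^Tx)e$.
Then, $\norm{\nabla^2R_0} \leq 2\eta$.
The orbit $p_0=e$, $p_{k+1} = Ap_k+\nabla R_0(p_k)$ stays on the line spanned by $e$, and $u_k = \norm{p_k}$ satisfies
\begin{equation*}
	u_{k+1} = \rho u_k \Big( 1-\frac{\eta u_k^2}{1+u_k^2} \Big).
\end{equation*}
Hence, $u_k$ decreases strictly to $0$ and $u_k^{1/k} \to \rho>\nu$.
The difference $u_k-u_{k+1}$ is at least $(1-\rho)u_k$ if $\rho<1$ and at least $\eta u_k^3/2$ if $\rho=1$.
In both cases, there is a $c>0$ such that $r_k = c\nu^k$ satisfies $3r_k \leq u_k-u_{k+1}$ for all $k$.
Thus, the balls $\B_{r_k}(p_k)$ are pairwise disjoint, do not contain $0$, and accumulate only at $0$.
Moreover, $r_k/u_k \to 0$.

With $\Phi$ and $\varrho$ from Lemma \ref{lem_cutoff}, set
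\begin{equation*}
	R(x) = R_0(x) + \sum_{k=0}^{\infty} r_k^2\,\Phi_{E_k}\Big( \frac{x-p_k}{r_k} \Big).
\end{equation*}
Away from $0$, this function is smooth with $\norm{\nabla^2R} \leq \epsilon$.
The $k$-th summand is bounded by $\epsilon r_k^2$ and its gradient by $\epsilon r_k$.
As $r_k/u_k \to 0$, it follows that $R \in C^1(\R^d,\R)$ with $\nabla R(x) = o(\norm{x})$.
In particular, $\nabla R$ is $\epsilon$-Lipschitz continuous on all of $\R^d$.
For $x \in \B_{\varrho r_k}(p_k)$, we have
\begin{equation*}
	f(x)-p_{k+1} = M_k(x-p_k)+\nabla R_0(x)-\nabla R_0(p_k) = M'_k(x-p_k)
\end{equation*}
for a matrix $M'_k$, depending on $x$, with $\norm{M'_k-M_k} \leq 2\eta$.
If $j$ is a multiple of $N$ and $\norm{x-p_j}<\varrho r_j/C$, then \eqref{robust} shows inductively that $f^{k-j}(x) \in \B_{\varrho r_k}(p_k)$ for all $k \geq j$.
For large $j$, all these balls lie in $\B_r(0)$.
\end{proof}

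\section{Attracting saddle points for many stepsizes}
\label{sec_many}

The balls in the previous proof were placed along the orbit for one particular stepsize.
We now replace them by a horn that narrows towards the saddle point.
Throughout this section, fix $m \in \N$ and $\tau>1/(2m)$, and set $n=2m$.
Choose $\tau_0,\tau_1$ with
\begin{equation*}
	\frac{1}{n}<\tau_0<\tau_1<\min\Big\{ \tau,\frac{1}{n-1} \Big\}
\end{equation*}
and let $H_0 \in \R^{n \times n}$ be diagonal with entries $-1+2(i-1)\tau_0$, $i=1,\dots,n$.
These entries lie in $[-1,1]$, the first $m$ are negative, and the last $m$ are positive.
Fix $h \in (0,1/4]$ with $\tau_1+4h<\tau$.
Then, $\ell(I-hH_0,h\tau_1)=n$, and the inequality of arithmetic and geometric means gives
\begin{equation*}
	\kappa(I-hH_0,h\tau_1) \leq 1-h\big( -1+(n-1)\tau_0+\tau_1 \big)<1.
\end{equation*}
By Lemma \ref{lem_product}, there are $\nu \in (0,1)$ and symmetric matrices $E_0,\dots,E_{N-1}$ such that
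\begin{equation}
\label{word}
	\max\nolimits_k\norm{E_k}<\tau_1, \qquad \norm{(I-h(H_0+E_{N-1})) \cdots (I-h(H_0+E_0))}<\nu^N.
\end{equation}

\subsection{Perturbations supported in a horn}

\begin{lemma}
\label{lem_horn}
Let $j,q \in \N$, $\lambda \in (0,\infty)$, and let $\Psi \in C^2(\R \times \R^j,\R)$, $(t,Y) \mapsto \Psi(t,Y)$, be periodic in $t$ and vanish for all $Y$ outside a fixed ball.
For $\eta \in (0,1]$ and $(u,y) \in \R \times \R^j$ with $u \ne 0$, set
\begin{equation*}
	w(u) = \eta\Big( \frac{u^2}{1+u^2} \Big)^q, \qquad t(u) = -\frac{\log|u|}{\lambda}, \qquad R(u,y) = w(u)^2\,\Psi\Big( t(u),\frac{y}{w(u)} \Big),
\end{equation*}
and set $R(0,y)=0$.
Then, $R$ is twice differentiable, it is as regular as $\Psi$ away from the origin, and $\nabla R$ and $\nabla^2R$ vanish where $u=0$.
Moreover, there exists $C$, which does not depend on $\eta$, such that, for $u \ne 0$,
\begin{equation*}
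	\norm{\nabla R} \leq Cu^{2q}, \qquad |\partial_uR| \leq C\eta^2|u|, \qquad \norm{\nabla^2R-\diag\big( 0,(\nabla_Y^2\Psi)(t(u),y/w(u)) \big)} \leq C\eta.
\end{equation*}
\end{lemma}

\begin{proof}
The functions $uw'/w$, $u^2w''/w$, $ut'$, and $u^2t''$ are bounded and independent of $\eta$.
The variable $Y = y/w$ satisfies $\partial_uY = -(w'/w)Y$ and is bounded on the support of $\Psi$.
So, the chain rule gives $\nabla_y^2R = \nabla_Y^2\Psi$ and
\begin{equation*}
	|R| \leq Cw^2, \quad \norm{\nabla_yR} \leq Cw, \quad |\partial_uR| \leq \frac{Cw^2}{|u|}, \quad \norm{\partial_u\nabla_yR} \leq \frac{Cw}{|u|}, \quad |\partial_u^2R| \leq \frac{Cw^2}{u^2}.
\end{equation*}
The stated bounds follow from $w \leq \eta\min\{|u|,u^{2q}\}$.
Near any point $(0,y)$ with $y \ne 0$, the function $R$ vanishes identically.
At the origin, the bounds on $R$ and $\nabla R$ show that the first and second derivative exist and are zero.
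\end{proof}

\subsection{All small stepsizes}

For small stepsizes, gradient descent follows the gradient flow, so we need a version of \eqref{word} in continuous time.

\begin{lemma}
\label{lem_Lyapunov}
There exist smooth periodic maps $E$ and $P$ from $\R$ to the symmetric $n \times n$ matrices such that $\sup_t\norm{E(t)}<\tau$, every $P(t)$ is positive definite, and $K = H_0+E$ satisfies $P'-KP-PK = -I$.
\end{lemma}

\begin{proof}
Let $K_k = -h^{-1}\log(I-h(H_0+E_k))$.
Since $\norm{H_0+E_k} \leq 2$ and $|\log(1-a)+a| \leq a^2$ for $|a| \leq 1/2$, we have $\norm{K_k-H_0} \leq \tau_1+4h<\tau$.
Consider the $Nh$-periodic function $K$ that equals $K_k$ on $[kh,(k+1)h)$.
The solution operator of $y'=-Ky$ over $[0,Nh]$ is the product in \eqref{word}, so its norm is less than 1.
This operator depends continuously on $K \in L^1([0,Nh])$ by Gronwall's inequality.
Hence, its norm is still less than 1 after we convolve $K$ with a sufficiently narrow mollifier.
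The convolution preserves symmetry, periodicity, and the bound on $E = K-H_0$.

The solution operator $U(s,t)$ of the mollified equation from time $t$ to time $s$ decays exponentially in $s-t$.
Thus, $P(t) = \int_t^{\infty} U(s,t)^TU(s,t)\,ds$ is well-defined, periodic, and positive definite.
From $\partial_tU(s,t) = U(s,t)K(t)$, we get $P' = -I+KP+PK$, which also shows that $P$ is smooth.
\end{proof}

We can now prove Theorem \ref{thm_index}.(ii) in a stronger form.
The parameter $q$ shows that a Taylor expansion of high order at the saddle point is no substitute for a bound on the oscillation.

\begin{theorem}
\label{thm_small}
For every $q \in \N$, there exist $\lambda \in (0,1]$, $\gamma_0 \in (0,\infty)$, a nonempty open set $\Omega \subseteq \R^{2m+1}$, and a twice differentiable $\Loss \colon \R^{2m+1} \to \R$ such that, with $H = \diag(\lambda,H_0)$, the following hold:
\begin{enumerate}[\upshape (i)]\itemsep=0em
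\item $\Loss$ is smooth away from $0$, and $0$ is its only critical point.
\item $\nabla\Loss(x) = Hx+O(\norm{x}^{2q})$ as $x \to 0$, and $\norm{\nabla^2\Loss(x)-H} \leq \tau$ for all $x$.
\item For all $\gamma \in (0,\gamma_0]$, gradient descent with stepsize $\gamma$ converges to $0$ from every point of $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $E$, $K$, $P$ from Lemma \ref{lem_Lyapunov} and constants $c_0,c_1>0$ with $c_1I \succeq P(t) \succeq c_0I$ for all $t$.
Set $\lambda = \min\{1,(12qc_1)^{-1}\}$.
Apply Lemma \ref{lem_cutoff} on $\R^n$ with a $\delta$ such that $(1+\delta)\sup_t\norm{E(t)}<\tau$, and apply Lemma \ref{lem_horn} to $\Psi(t,Y) = \Phi_{E(t)}(Y)$.
Define
\begin{equation*}
	\Loss(u,y) = \tfrac{\lambda}{2}u^2+\tfrac{1}{2}y^TH_0y+R(u,y).
\end{equation*}
By Lemma \ref{lem_horn}, we can fix $\eta$ so small that $\norm{\nabla^2R} \leq \tau$ and that $\xi = \partial_uR/(\lambda u)$ satisfies $|\xi| \leq 1/2$ and $|\xi|\sup_t\norm{P'(t)} \leq 1/4$ wherever $u \ne 0$.
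Then, (ii) holds.
So does (i) because $\partial_u\Loss = \lambda u(1+\xi) \ne 0$ for $u \ne 0$ and $\nabla_y\Loss(0,y) = H_0y$.

For (iii), let $V(u,y) = y^TP(t(u))y$ and
\begin{equation*}
	\Omega = \{ (u,y) \colon u>0,\ V(u,y)<c_0\varrho^2w(u)^2 \}.
\end{equation*}
On $\Omega$, we have $\norm{y}<\varrho w(u)$ and, hence, $R(u,y) = \frac{1}{2}y^TE(t(u))y$.
Thus, one step of gradient descent takes $(u,y) \in \Omega$ to
\begin{equation*}
	\tilde{u} = (1-\gamma\lambda(1+\xi))u, \qquad \tilde{y} = y-\gamma K(t(u))y.
\end{equation*}
For $\gamma \leq 1/3$, we have $0<\tilde{u} \leq (1-\gamma\lambda/2)u$ and $t(\tilde{u}) = t(u)+\gamma(1+\xi)+O(\gamma^2)$.
Since $K$, $P$, $P'$, and $P''$ are bounded, Taylor's theorem gives
\begin{equation*}
	V(\tilde{u},\tilde{y}) = V(u,y)+\gamma\,y^T\big( (1+\xi)P'-KP-PK \big)y+O(\gamma^2)\norm{y}^2,
\end{equation*}
where the matrices are evaluated at $t(u)$ and the error terms are uniform over $\Omega$.
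The middle term is at most $-\frac{3}{4}\gamma\norm{y}^2$.
So, there is a $\gamma_0 \in (0,\min\{1/3,c_1\}]$ such that, for all $\gamma \leq \gamma_0$,
\begin{equation*}
	V(\tilde{u},\tilde{y}) \leq V(u,y)-\frac{\gamma}{2}\norm{y}^2 \leq \Big( 1-\frac{\gamma}{2c_1} \Big)V(u,y).
\end{equation*}
On the other hand, by Bernoulli's inequality,
\begin{equation*}
	\frac{w(\tilde{u})^2}{w(u)^2} \geq \Big( \frac{\tilde{u}}{u} \Big)^{4q} \geq 1-6q\gamma\lambda \geq 1-\frac{\gamma}{2c_1}.
\end{equation*}
Therefore, $(\tilde{u},\tilde{y}) \in \Omega$.
Along every orbit in $\Omega$, the coordinate $u$ tends to $0$ geometrically, and then $\norm{y}<\varrho w(u)$ tends to $0$ as well.
\end{proof}

\subsection{A piecewise rational loss}

The loss in Theorem \ref{thm_small} oscillates infinitely often along the horn.
The losses studied in \cite{CJR} are piecewise polynomial or piecewise rational and cannot do this.
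However, the discrete dynamics can supply the oscillation itself.
At the price of two more coordinates, we let the iterates circulate inside the horn.

\begin{theorem}
\label{thm_rational}
There exists a twice differentiable $\Loss \colon \R^{2m+3} \to \R$ with $\nabla\Loss(0)=0$ such that the following hold:
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item $\Loss$ is a rational function on an open semialgebraic set and a quadratic form on its complement.
\item $H = \nabla^2\Loss(0)$ is invertible and has exactly $m$ negative eigenvalues, the smallest of which is $-1$, and $\norm{\nabla^2\Loss(x)-H} \leq \tau$ for all $x$.
\item With $\Lambda = \sup_x\norm{\nabla^2\Loss(x)}$, there are a nonempty open interval of stepsizes in $(0,2/\Lambda)$ and a nonempty open set of initializations for all of which gradient descent converges to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $\nu$ from \eqref{word} and $\Sigma = \diag(1,-1)$, set
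\begin{equation*}
	\lambda = h^{-1}(1-\sqrt{\nu}), \qquad H_1 = \diag\big( h^{-1}(I-\nu\Sigma),H_0 \big), \qquad H = \diag(\lambda,H_1).
\end{equation*}
The spectrum of $H$ is as required.
To any $\Psi \in C^2(\R^2 \times \R^n,\R)$, we associate the map
\begin{equation*}
	G_{\Psi}(Y) = \nu^{-1}\big( Y-hH_1Y-h\nabla\Psi(Y) \big).
\end{equation*}
For $\Psi=0$, this is the linear map $\diag(\Sigma,\nu^{-1}(I-hH_0))$.
We first construct a $\Psi$ for which $G_{\Psi}$ has an attracting periodic orbit.

Let $\delta \in (0,\min\{1,\nu/h\})$, to be specified below, and apply Lemma \ref{lem_cutoff} on $\R^{2+n}$.
Repeating the product in \eqref{word}, we may assume that $N$ is even and that $4\pi\nu/(Nh) \leq \delta$.
Let $S$ be the reflection of the plane for which $\Sigma S$ is the rotation by $4\pi/N$.
Then, $F = \nu h^{-1}(\Sigma-S)$ is symmetric with $\norm{F} \leq \delta$.
Let $a = (0,2) \in \R^2$ and $\Psi_0(Y) = \Phi_{\diag(F,0)}(Y-(a,0))$.
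For all $v \in \R^2$ with $\norm{v}<\varrho$,
\begin{equation*}
	G_{\Psi_0}(a+v,0) = (-a+Sv,0), \qquad G_{\Psi_0}(-a+v,0) = (a+\Sigma v,0).
\end{equation*}
Starting from $(a+v,0)$ with one such $v \ne 0$, we obtain a periodic orbit of $N$ distinct points $Y_0,\dots,Y_{N-1}$.
The Jacobian of $G_{\Psi_0}$ at $Y_k$ is $\diag(S_k,\nu^{-1}(I-hH_0))$ with $S_k \in \{S,\Sigma\}$.
Take $r>0$ such that the balls $\B_r(Y_k)$ are disjoint and set
\begin{equation*}
	\Psi_1(Y) = \Psi_0(Y)+\sum_{k=0}^{N-1} r^2\,\Phi_{\diag(\delta S_k,E_k)}\Big( \frac{Y-Y_k}{r} \Big).
\end{equation*}
The map $G_{\Psi_1}$ has the same periodic orbit, and
\begin{equation*}
	G_{\Psi_1}'(Y_k) = \diag\big( (1-h\delta/\nu)S_k,\ \nu^{-1}(I-h(H_0+E_k)) \big).
\end{equation*}
By \eqref{word}, the Jacobian of $G_{\Psi_1}^N$ at its fixed point $Y_0$ has norm less than 1.
By Lemma \ref{lem_cutoff}, every value of $\nabla^2\Psi_1$ lies within distance $4\delta$ of a matrix $\diag(0,E)$ with $E \in \R^{n \times n}$ and $\norm{E} \leq \tau_1$.

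Next, let $b>0$ be such that $\Psi_1$ is supported in the interior of $\B_b(0)$.
The smooth function $\Psi_1(Y)/(b^2-\norm{Y}^2)^3$ can be approximated in $C^2(\B_b(0))$ by polynomials $Q$.
Then,
\begin{equation*}
	\Psi(Y) = Q(Y)\max\{b^2-\norm{Y}^2,0\}^3
\end{equation*}
approximates $\Psi_1$ in the $C^2$-norm.
For a sufficiently good approximation, the statement about the Hessian holds for $\Psi$ with $5\delta$ in place of $4\delta$ and, by the implicit function theorem, $G_{\Psi}^N$ has a fixed point $Y_*$ at which its Jacobian has norm less than 1.

Apply Lemma \ref{lem_horn} with $q=1$ to this $\Psi$, which does not depend on $t$, and take $\eta$ with $C\eta \leq \delta$.
Define $\Loss(u,y) = \frac{\lambda}{2}u^2+\frac{1}{2}y^TH_1y+R(u,y)$.
Then, (i) holds with the set $\{(u,y) \colon \norm{y}<bw(u)\}$, where $w(0)=0$.
Furthermore,
\begin{equation*}
	\norm{\nabla^2\Loss-H} \leq \tau_1+6\delta, \qquad \Lambda \leq \max\{\lambda,\ (1+\nu)/h,\ 1+\tau_1\}+6\delta.
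\end{equation*}
Thus, if $\delta$ was chosen small enough, then (ii) holds and $h<2/\Lambda$.

It remains to prove convergence.
For $u \ne 0$, use the coordinates $(u,Y)$ with $Y = y/w(u)$.
In these, gradient descent with stepsize $\gamma$ reads
\begin{equation*}
	\Gamma_{\gamma}(u,Y) = \Big( \beta u,\ \frac{1+\beta^2u^2}{\beta^2(1+u^2)}\big( Y-\gamma H_1Y-\gamma\nabla\Psi(Y) \big) \Big)
\end{equation*}
as long as the factor
\begin{equation*}
	\beta = 1-\gamma\lambda-\gamma\,\frac{w(u)w'(u)}{u}\big( 2\Psi(Y)-Y^T\nabla\Psi(Y) \big)
\end{equation*}
is nonzero.
The function $ww'/u$ extends to a smooth even function vanishing at $u=0$.
Hence, $\Gamma_{\gamma}(u,Y)$ is continuously differentiable in $(u,Y,\gamma)$ for $u$ near $0$ and $\gamma$ near $h$.
For $u=0$ and $\gamma=h$, we have $\beta = \sqrt{\nu}$, $\Gamma_h(0,Y) = (0,G_{\Psi}(Y))$, and $\Gamma_h'(0,Y) = \diag(\sqrt{\nu},G_{\Psi}'(Y))$.
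So, $\Gamma_h^N$ maps a small closed ball around $(0,Y_*)$ into its interior, and $\beta$ stays in a compact subset of $(0,1)$ during these $N$ steps.
Both properties persist for all $\gamma$ near $h$.
Along every orbit starting in the ball with $u \ne 0$, the coordinate $Y$ therefore remains bounded while $u \to 0$.
It follows that $y = w(u)Y \to 0$.
\end{proof}

This construction uses a negative eigenvalue of $I-\gamma H$ and, hence, stepsizes above $1/\Lambda$.
We do not know whether a single piecewise rational loss can do the same for all small stepsizes.
We also point out that our examples are not losses of neural networks.
They mark the limit of the general avoidance theorem, and a particular architecture may have additional structure that rules them out.

\section{Proof of the volume estimate}
\label{sec_proof}

It remains to prove Theorem \ref{thm_volume}.
Its statement is invariant under rigid motions, so we assume $z=0$ and $A = \diag(\sigma_1s_1,\dots,\sigma_ds_d)$ with $\sigma_i \in \{-1,1\}$.
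We also assume $\kappa>0$, since the estimate is trivial otherwise.
Set $t_i = s_i-\epsilon$ for $i \leq \ell$ and $t_i = s_i+\epsilon$ for $i>\ell$.
These numbers are positive, and they are nonincreasing by the definition of $\ell$.
Let
\begin{equation*}
	T_1 = \diag(t_1,\dots,t_{\ell}), \quad T_2 = \diag(t_{\ell+1},\dots,t_d), \quad T = \diag(T_1,T_2), \quad J = \diag(T_1^{-1},-T_2^{-1}),
\end{equation*}
and $Q(x) = x^TJx$.
Note that $\det T_1 = \kappa^{\ell}$.
If $\ell=d$, then all blocks referring to the last $d-\ell$ coordinates are to be omitted.

\subsection{Auxiliary lemma}

The first part of the following lemma says that the cone $\{Q>0\}$ is invariant.
The second part says that $\ell$-dimensional volumes in this cone, measured with $Q$, are multiplied by at least $\kappa^{\ell}$ in each step.

\begin{lemma}
\label{lem_cone}
The following properties hold.
\begin{enumerate}[\upshape (i)]\itemsep=0em
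\item If $x,y \in \R^d$ satisfy $\norm{y-Ax} \leq \epsilon\norm{x}$, then $Q(y) \geq Q(Tx) \geq t_{\ell}^2Q(x)$.
\item If $X,Y \in \R^{d \times \ell}$ satisfy $\norm{Yv-AXv} \leq \epsilon\norm{Xv}$ for all $v \in \R^{\ell}$ and if $X^TJX$ is positive definite, then $Y^TJY$ is positive definite and $\det(Y^TJY) \geq \kappa^{2\ell}\det(X^TJX)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the squares shows that
\begin{equation*}
	(y_i-\sigma_is_ix_i)^2-\epsilon^2x_i^2 = \frac{s_i}{t_i}(y_i-\sigma_it_ix_i)^2 \mp \epsilon\Big( \frac{y_i^2}{t_i}-t_ix_i^2 \Big),
\end{equation*}
with the upper sign for $i \leq \ell$ and the lower sign for $i>\ell$.
Summing over $i$, we obtain
\begin{equation*}
	0 \geq \norm{y-Ax}^2-\epsilon^2\norm{x}^2 \geq -\epsilon\big( Q(y)-Q(Tx) \big).
\end{equation*}
The second inequality in (i) holds because $t_i \geq t_{\ell}$ for $i \leq \ell$ and $t_i \leq t_{\ell}$ for $i>\ell$.

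In the situation of (ii), part (i) gives $Y^TJY \succeq (TX)^TJ(TX) \succeq t_{\ell}^2X^TJX$, so $Y^TJY$ is positive definite.
Let $U$ consist of the first $\ell$ rows of $T^{-1/2}X$ and $V$ of the remaining ones.
Since $X^TJX = U^TU-V^TV$ is positive definite, $U$ is invertible and $Z = VU^{-1}$ has norm less than 1.
With $D = t_{\ell}T_1^{-1}$, we have
\begin{equation*}
\begin{split}
	X^TJX &= U^T(I-Z^TZ)U, \\
	(TX)^TJ(TX) &= U^T(T_1^2-Z^TT_2^2Z)U \succeq U^TT_1(I-DZ^TZD)T_1U.
\end{split}
\end{equation*}
The determinant is monotone on positive definite matrices.
As $\norm{D} \leq 1$, this and Sylvester's determinant identity yield
\begin{equation*}
	\det(I-DZ^TZD) = \det(I-ZD^2Z^T) \geq \det(I-ZZ^T) = \det(I-Z^TZ).
\end{equation*}
Altogether, $\det(Y^TJY) \geq (\det T_1)^2\det(X^TJX)$.
\end{proof}

\subsection{Proof of the theorem}

Let $W$ be the set in Theorem \ref{thm_volume}.
It is a closed subset of $\B_r(0)$ and depends only on the restriction of $f$ to this ball.
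After composing the remainder $f(x)-Ax$ with the nearest point projection onto $\B_r(0)$, we may therefore assume that it is $\epsilon$-Lipschitz continuous on $\R^d$.

Fix $b \in \R^{d-\ell}$ and define Lipschitz continuous maps $g_i \colon \R^{\ell} \to \R^d$ by $g_i(a) = f^i(a,b)$.
For all $a,a' \in \R^{\ell}$ and $i \in \N_0$,
\begin{equation}
\label{increments}
	\norm{g_{i+1}(a')-g_{i+1}(a)-A(g_i(a')-g_i(a))} \leq \epsilon\norm{g_i(a')-g_i(a)}.
\end{equation}
Let $\Pi \colon \R^d \to \R^{\ell}$ be the projection onto the first $\ell$ coordinates.
If $a \ne a'$, then $Q(g_0(a')-g_0(a))>0$, and Lemma \ref{lem_cone}.(i) gives $Q(g_k(a')-g_k(a))>0$.
Since $Q \leq 0$ on the kernel of $\Pi$, the map $\Pi \circ g_k$ is injective.

By Rademacher's theorem, the Jacobians $X_i = g_i'(a)$, $i=0,\dots,k$, exist for almost every $a$.
Passing to directional derivatives in \eqref{increments} shows that $\norm{X_{i+1}v-AX_iv} \leq \epsilon\norm{X_iv}$ for all $v \in \R^{\ell}$.
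As $X_0^TJX_0 = T_1^{-1}$, Lemma \ref{lem_cone}.(ii) implies that $X_k^TJX_k$ is positive definite with determinant at least $\kappa^{2\ell k}\det T_1^{-1}$.
Together with $(\Pi X_k)^TT_1^{-1}(\Pi X_k) \succeq X_k^TJX_k$, this gives $|\det(\Pi X_k)| \geq \kappa^{\ell k}$.

Now, let $W_b = \{a \in \R^{\ell} \colon (a,b) \in W\}$.
The map $\Pi \circ g_k$ sends $W_b$ into $[-\delta,\delta]^{\ell}$.
By the area formula for injective Lipschitz maps \cite[Section 3.3]{EG},
\begin{equation*}
	\kappa^{\ell k}\vol(W_b) \leq \int_{W_b} |\det(\Pi g_k'(a))|\,da = \vol\big( \Pi(g_k(W_b)) \big) \leq (2\delta)^{\ell}.
\end{equation*}
The section $W_b$ is empty unless $b \in [-r,r]^{d-\ell}$.
Integrating over $b$ completes the proof of Theorem \ref{thm_volume}. \qed

\end{document}
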